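\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}

\begin{document}

\title{A randomized multilevel method of linear complexity for symmetric diagonally dominant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a randomized algebraic multilevel method for consistent linear
systems whose matrix is symmetric and diagonally dominant with nonnegative
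diagonal. For a matrix with $m$ nonzero entries it reaches relative
root-mean-square accuracy $\varepsilon$ in the energy norm in
$O(m\log(1/\varepsilon))$ expected operations, all setup included. Operations are
counted on a word RAM with exact real arithmetic. The constant is very large, but
it is absolute: nothing is assumed about the graph or the sizes of the entries.
The best previous bound had an additional factor $(\log\log m)^{O(1)}$. The method
uses random aggregation to build a sparse $M$-matrix relative that is dominated by
the given matrix in the mean. Adding this relative yields a hierarchy whose coarse
operators need not be assembled, because their action can be sampled. As an
application, we obtain the same bound for linear finite element discretizations of
scalar diffusion problems with arbitrary coefficient jumps on shape regular meshes.
\end{abstract}

\section{Introduction}

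The appeal of a multigrid method is that it reduces the error by a fixed factor
for an amount of work proportional to the size of the problem. For geometric
multigrid this is a theorem in many settings. Algebraic multigrid (AMG),
introduced in \cite{BMR,RS}, aims at the same performance when only the matrix is
available. Its original and best understood domain is the class of symmetric
diagonally dominant $M$-matrices, which are essentially the Laplacians of weighted
graphs.

The two-level theory of AMG is well developed; see the survey \cite{XZ}. Xu, Zhang
and Zikatanov \cite{XZZ} organize it around local Poincar\'e inequalities and
\emph{$M$-matrix relatives}. A relative of $A$ is an $M$-matrix whose energy is
dominated by that of $A$ and whose diagonal dominates that of $A$, up to
constants. They show that linear finite element matrices with jump coefficients on
shape regular meshes have spectrally equivalent relatives (see also \cite{BHV}),
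and they use this to analyze two-level classical AMG.

Much less is known for more than two levels, where one must bound the convergence
rate, the cost of a cycle and the cost of the setup together. The analysis of
smoothed aggregation in \cite{VBM} needs hypotheses on the aggregates. The method
of \cite{NN} has a guaranteed rate for diagonally dominant $M$-matrices, but no
general guarantee on its cost. The linear scaling reported for graph Laplacians in
\cite{LB,Livne} is empirical. A proof of linear complexity of multigrid for a
general class of diagonally dominant $M$-matrices is posed as an open problem in
\cite[\S2.2]{Simons}.

The strongest general bounds come from combinatorial preconditioning. Consider a
matrix of order $n$ with $m$ nonzero entries. Spielman and Teng \cite{ST} obtained
a cost of $m\log^{O(1)}n$ per digit of accuracy. Up to powers of $\log\log n$,
this was lowered to $m\log n$ in \cite{KMP} and to $m\sqrt{\log n}$ in
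\cite{CKM}. The best bound known to us is $m(\log\log n)^{O(1)}$ in expectation,
due to Jambulapati and Sidford \cite{JS}. Linear work is known for planar graphs
\cite{KM}. Approximate inverses that can be applied in linear time exist for all
graphs \cite{LPS,KLPSS}, but the constructions given there take superlinear time.

In this paper we remove the remaining factor. Let $A$ be symmetric and diagonally
dominant with nonnegative diagonal, possibly singular, and let
\begin{equation}\label{eq:system}
Au^*=f .
\end{equation}
For $0<\varepsilon\le1/2$ we compute a random vector $u$ such that
\begin{equation}\label{eq:goal}
\E\|u-u^*\|_A^2\le\varepsilon^2\|u^*\|_A^2
\end{equation}
in $O(m\log(1/\varepsilon))$ expected operations, starting from $A$ and $f$ alone
(Theorem~\ref{thm:main}). The model of computation, which has exact real
arithmetic, is described in \S\ref{sec:model}.

It is not hard to reduce the number of unknowns by any fixed factor. The
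difficulty is that the number of nonzero entries need not decrease with it. We
deal with this in two steps.

First, we ask a relative to be dominated by the matrix only \emph{in the mean}. A
random aggregation rule reduces the number of vertices by an arbitrarily large
factor, while the mean energy of each fixed vector grows by a factor of at most
nine. Repeating it gives a relative with $O(n)$ edges. Once this relative is added
to the matrix, consecutive levels are spectrally equivalent, deterministically and
with absolute constants.

Second, we do not replace the dense coarse operators by sparse ones. We keep them
in implicit form and estimate every residual from a fresh sample of their edges.
The relative controls the variance. In \cite{CKM,JS} a sampled matrix is inverted
approximately, and the accuracy required of that inner solve depends on $n$. Here
a fixed accuracy suffices on all levels.

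Several ingredients are adapted from earlier work. Preconditioning in expectation
goes back to \cite{CKM}. Our aggregation rule is a weight-proportional variant of
the clustering of Baswana and Sen \cite{BS}; exponential clocks were used for graph
clustering in \cite{MPX}. Building a structure from a sample and then checking all
edges against it in one pass is the strategy of Karger, Klein and Tarjan
\cite{KKT}. The elimination in \S\ref{sec:coarse} is a variant of that in
\cite{LPS,KLPSS}, and we include its proof only for completeness.

The result concerns asymptotic complexity. The constants in our proof are far too
large for practical use, we do not analyze rounding errors, and we make no claim
about the classical AMG V-cycle.

\section{Model problems and the cost of computation}\label{sec:model}

A \emph{Laplacian} on a finite set $V$ is a matrix $K$ with quadratic form
\[
K(y)=y^TKy=\sum_{e=\{a,b\}\in E}w_e\,(y(a)-y(b))^2,\qquad w_e>0 .
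\]
It is stored as a list of edges. Parallel edges are allowed, and $|K|$ denotes the
number of edges. A Laplacian on a subset of $V$ is also regarded as one on $V$. We
write $A\preceq B$ if $B-A$ is positive semidefinite, and $\|y\|_A^2=y^TAy$.

One vertex, denoted by $0$, is the \emph{ground}. Whenever we invert a Laplacian
or call it positive definite, we restrict it to vectors with $y(0)=0$. In all
other respects $0$ is an ordinary vertex. The system \eqref{eq:system} is reduced
to a positive definite Laplacian in \S\ref{sec:applications}. We assume that $A$
has no zero rows, so that $n\le m$.

Arithmetic operations and comparisons on real numbers are exact and have unit
cost. So does drawing a uniform or exponential random number, or a uniformly
random index. Indices are stored in words of $b_0=\Theta(\log m)$ bits, on which
the standard word RAM operations have unit cost. Real numbers are never rounded to
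integers. We use three known data structures.

\begin{enumerate}
\item[(D1)] Given $s$ nonnegative weights, not all zero, after $O(s)$ operations
one can draw an index with probability proportional to its weight in $O(1)$
operations \cite{Vose}.
\item[(D2)] Given a rooted forest with $s$ nodes and real edge labels, and $t$
pairs consisting of a node and one of its ancestors, the smallest label on each of
the $t$ paths can be found in $O(s+t)$ operations in total \cite{King,Hagerup}.
\item[(D3)] A set of at most $s$ one-word integers can be maintained under
insertions, deletions and predecessor queries at a cost of $O(1+\log s/\log b_0)$
each \cite{PT}. This is $O(1)$ when $s=O(\log^2m)$.
\end{enumerate}

\section{An abstract iteration with sampled residuals}\label{sec:abstract}

Let $A$ be symmetric positive definite and $u^*=A^{-1}f$. For a random vector $u$
put
\[
\operatorname{err}(u)=\bigl(\E\|u-u^*\|_A^2\bigr)^{1/2}.
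\]
We consider a step $u^+=u+z$ with the following components.
\begin{enumerate}
\item A random symmetric matrix $W$, independent of $u$, such that
\begin{equation}\label{eq:W}
0\preceq W\preceq A^{-1},\qquad \E W\succeq\beta A^{-1}.
\end{equation}
\item An approximate residual $r=f-Au+\xi$, where
$\E[\|\xi\|_{A^{-1}}^2\mid u]\le\sigma^2\|u\|_A^2$.
\item A correction $z$ with
$\E[\|z-Wr\|_A^2\mid W,r]\le\delta^2\|r\|_{A^{-1}}^2$, where $\delta\le1$.
\end{enumerate}

\begin{lemma}\label{lem:step}
Under these assumptions,
\[
\operatorname{err}(u^+)\le(1-\beta/2+\delta+2\sigma)\operatorname{err}(u)
+2\sigma\|u^*\|_A .
\]
\end{lemma}

\begin{proof}
We have
\[
u^*-u^+=(I-WA)(u^*-u)-W\xi-(z-Wr).
\]
The matrix $X=A^{1/2}WA^{1/2}$ satisfies $0\preceq X\preceq I$, so
$\E(I-X)^2\preceq I-\E X\preceq(1-\beta)I$. By independence, the root-mean-square
$A$-norm of the first term is at most $(1-\beta/2)\operatorname{err}(u)$. Since
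$\|W\xi\|_A\le\|\xi\|_{A^{-1}}$, that of the second term is at most
$\nu=\sigma(\|u^*\|_A+\operatorname{err}(u))$. That of the third is at most
$\delta(\operatorname{err}(u)+\nu)$. The triangle inequality completes the proof.
\end{proof}

To verify \eqref{eq:W} we use Jensen's inequality for a random positive definite
matrix $G$:
\begin{equation}\label{eq:jensen}
\E\,G^{-1}\succeq(\E\,G)^{-1}.
\end{equation}
It follows from $f^TG^{-1}f=\max_y\,(2f^Ty-y^TGy)$.

\section{$M$-matrix relatives in the mean}\label{sec:relatives}

In this section and the next, $R\ge144$ is an integer parameter and $Q=4R$. All
numerical constants that we display are independent of $R$. Constants hidden in
$O(\cdot)$ may depend on it.

\subsection*{One aggregation step}

Let $(V,E)$ be a weighted graph without loops and let $0<p\le1$. Each vertex is
declared a \emph{center} with probability $1/Q$. Each edge $e$ \emph{rings} at the
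points of a Poisson process of rate $w_e$ on the time interval $[0,p/w_e]$. All
these choices are independent. An edge rings $p$ times on average, whatever its
weight.

If $v$ is not a center, let $T(v)$ be the first time at which an edge joining $v$
to a center rings, and let $\pi(v)$ be that center. If there is no such time, then
$T(v)=\infty$ and $\pi(v)$ is undefined. Let $N(v)$ be the set of vertices joined
to $v$ by an edge that rings no later than $T(v)$. If $v$ is a center, put
$T(v)=0$, $\pi(v)=v$ and $N(v)=\emptyset$. An edge $e=\{a,b\}$ is
\begin{itemize}
\item \emph{linked} if $b\in N(a)$ or $a\in N(b)$;
\item \emph{rejected} if it is not linked and $w_e\max\{T(a),T(b)\}>p$;
\item \emph{lifted} otherwise.
\end{itemize}
The map $\pi$ is defined at both ends of a lifted edge. Let $\ell(v)$ be the total
weight of the lifted edges at $v$, and let $w(v,c)$ be the total weight of the
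edges between $v$ and $c$.

\begin{lemma}\label{lem:aggregation}
The following hold.
\begin{enumerate}
\item[(i)] $\Prob(|N(v)|>k)\le(1-1/Q)^k$ for integers $k\ge0$. Hence
$\E|N(v)|\le Q$.
\item[(ii)] The expected number of rejected edges is at most $Q|V|/p$.
\item[(iii)] $\E\bigl[\ell(v)\one\{\pi(v)=c\}\bigr]\le w(v,c)$ for all $c\ne v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Centers contribute nothing to any of these quantities, so we fix $v$ and condition
on its not being a center. For a neighbor $a$ of $v$, let $t_a\in(0,\infty]$ be the
first time at which an edge between $v$ and $a$ rings. The times $t_a$ are
independent. Put
\[
\lambda_a(t)=\sum_{e=\{v,a\}}w_e\one\{w_et\le p\},\qquad
\Lambda_a(t)=\int_0^t\lambda_a=\sum_{e=\{v,a\}}\min\{w_et,p\}.
\]
Then $t_a$ has density $\lambda_ae^{-\Lambda_a}$ on $(0,\infty)$. Let $T^a$ be the
minimum of $t_b$ over the centers $b\ne a$, and $T^{a,c}$ the minimum over the
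centers $b\notin\{a,c\}$. Observe that $a\in N(v)$ if and only if $t_a<\infty$ and
$t_a\le T^a$.

(i) List the neighbors with finite $t_a$ in increasing order of $t_a$. The set
$N(v)$ consists of this list up to and including its first center, if there is
one. If $|N(v)|>k$, then none of the first $k$ entries is a center.

(ii) We count the edges $e=\{v,a\}$ with $a\notin N(v)$ and $w_eT(v)>p$. Every
rejected edge is of this form for one of its ends $v$. If $a\notin N(v)$, then
$T(v)=T^a$, and there are at most $\Lambda_a(T^a)/p$ such edges to $a$. Given
$T^a$, the event $a\notin N(v)$ has probability $e^{-\Lambda_a(T^a)}$. Since
$xe^{-x}\le1-e^{-x}$, the expected count is at most
\[
\frac1p\sum_a\E\bigl[1-e^{-\Lambda_a(T^a)}\bigr]=\frac1p\,\E|N(v)|\le\frac Qp .
\]

(iii) The event $\pi(v)=c$ means that $c$ is a center and $t_c<T^c$. On this event
\[
\ell(v)\le\sum_{a\ne c}\lambda_a(t_c)\one\{t_a>t_c\}.
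\]
The density of $t_c$ is at most $w(v,c)$, and $T^c\le T^{a,c}$. By independence,
\begin{align*}
\E\bigl[\ell(v)\one\{\pi(v)=c\}\bigr]
&\le\frac{w(v,c)}Q\sum_{a\ne c}\int_0^\infty
\lambda_a(t)e^{-\Lambda_a(t)}\,\Prob(T^{a,c}>t)\,dt\\
&=\frac{w(v,c)}Q\sum_{a\ne c}\Prob(t_a<T^{a,c}).
\end{align*}
The last sum is the expected size of $N(v)$ in the graph from which $c$ has been
removed. By (i) it is at most $Q$.
\end{proof}

The essential point is that (iii) involves neither $Q$ nor $p$.

\subsection*{The hierarchy}

Let $K$ be a Laplacian with graph $(V_0,E_0)$, and write $n=|V_0|$. Let $h$ be the
least integer with $R^h>11n$. For $i=0,\dots,h-1$, apply the aggregation step to
$(V_i,E_i)$ with $p=2^{-i}$ and independent randomness, obtaining
$T_i,\pi_i,N_i,\ell_i$. Let $V_{i+1}$ be the set of centers. Let $E_{i+1}$ consist
of the lifted edges, with their ends moved by $\pi_i$, their weights unchanged,
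and loops removed. We identify each such edge with the edge of $E_0$ from which it
came. For $a\in V_0$ put $a_0=a$ and $a_{i+1}=\pi_i(a_i)$, as long as this is
defined.

\begin{definition}\label{def:accepted}
The hierarchy is \emph{accepted} if
\begin{equation}\label{eq:accept}
\sum_{i\le h}R^i|V_i|\le11n,\qquad
\sum_{i<h}R^i\sum_{v\in V_i}|N_i(v)|\le11Qn,\qquad
\max_{i,v}|N_i(v)|\le\lceil Q\ln(16n)\rceil,
\end{equation}
and at most $16Qn$ edges are rejected in all steps together.
\end{definition}

In an accepted hierarchy $V_h=\emptyset$. Thus every edge $e=\{a,b\}\in E_0$ is
eventually linked, rejected or turned into a loop. Its \emph{depth} $d(e)$ is $i$
if it is linked in step $i$, or if step $i-1$ turns it into a loop. If it is
rejected in any step, we put $d(e)=0$. We define Laplacians $K_i$, $B_i$, $G_i$ on
$V_i$ by
\begin{align}
K_i(y)&=\sum_{d(e)\ge i}w_e\,(y(a_i)-y(b_i))^2,\notag\\
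B_i(y)&=\sum_{d(e)=i}w_e\,(y(a_i)-y(b_i))^2\notag\\
&\qquad+\sum_{d(e)>i}w_e\bigl[(y(a_i)-y(a_{i+1}))^2+(y(b_i)-y(b_{i+1}))^2\bigr],
\label{eq:B}\\
G_i&=K_i+\sum_{j\ge i}18^{i-j}B_j .\label{eq:G}
\end{align}
Note that $K_0=K$. The matrix $G_0-K=\sum_j18^{-j}B_j$ is our relative of $K$.

The matrices $K_i$ may have almost as many edges as $K$. The matrices $B_i$ become
sparse when parallel edges are merged. We store $B_i$ as a set $\mathcal B_i$ of
ordered pairs $g$. Each carries a set $\mathcal O(g)$ of oriented edges of $E_0$,
whose total weight is the weight $\omega_g$ of $g$. There are three kinds of pairs.
\begin{enumerate}
\item $g=(v,\pi_i(v))$ with $\pi_i(v)\ne v$. Here $\mathcal O(g)$ consists of the
oriented edges $e=(a,b)$ with $a_i=v$ and $d(e)>i$.
\item $g=(v,v')$ with $v'\in N_i(v)$. Here $\mathcal O(g)$ consists of the edges
$(a,b)$ linked in step $i$ with $(a_i,b_i)=(v,v')$. An edge that qualifies in both
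orientations is assigned in only one.
\item For $i=0$ only, each rejected edge, arbitrarily oriented, is a pair $g$ with
$\mathcal O(g)=\{g\}$.
\end{enumerate}
Pairs of different kinds are kept distinct, and pairs of weight zero are dropped.
By Definition~\ref{def:accepted},
\begin{equation}\label{eq:sizes}
|V_i|\le11nR^{-i},\qquad|\mathcal B_i|\le38QnR^{-i}.
\end{equation}

\begin{lemma}\label{lem:levels}
In every accepted hierarchy,
$\frac14G_i\preceq B_i+G_{i+1}\preceq18\,G_i$ for all $i$.
\end{lemma}

\begin{proof}
Apply $(x_1+x_2+x_3)^2\le3(x_1^2+x_2^2+x_3^2)$ to each edge with $d(e)>i$. This
gives
\[
K_i\preceq3(B_i+K_{i+1}),\qquad K_{i+1}\preceq3(B_i+K_i).
\]
With $H=G_{i+1}-K_{i+1}\succeq0$ we have $G_i=K_i+B_i+H/18$. Therefore
\[
G_i\preceq4B_i+3K_{i+1}+H\preceq4(B_i+G_{i+1}),\qquad
B_i+G_{i+1}\preceq3K_i+4B_i+H\preceq18\,G_i .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:relative}
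The hierarchy is accepted with probability at least $1/2$. Conditioned on
acceptance,
\[
K\preceq G_0,\qquad\E\,G_0\preceq13K .
\]
\end{theorem}

\begin{proof}
We have $\E|V_i|=nQ^{-i}$. By Lemma~\ref{lem:aggregation}(i), the two sums in
\eqref{eq:accept} have expectations at most $4n/3$ and $4Qn/3$. The expected
number of pairs $(i,v)$ that violate the third condition is at most
$2n/(16n)=1/8$. By Lemma~\ref{lem:aggregation}(ii), the expected number of
rejected edges is at most $\sum_iQ2^inQ^{-i}\le2Qn$. By Markov's inequality, each
of the four conditions fails with probability at most $1/8$.

The bound $K\preceq G_0$ is clear. For the other bound, fix $y$ and consider first
the unconditioned process. Let $\mathcal E_i$ be the energy of $y$ in the graph
$(V_i,E_i)$, and let
\[
\Pi_i=\sum_{v}\ell_i(v)\,(y(v)-y(\pi_i(v)))^2,
\]
the sum running over the $v\in V_i$ at which $\pi_i$ is defined. By
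Lemma~\ref{lem:aggregation}(iii), the expectation of $\Pi_i$ given the steps
before $i$ is at most $2\mathcal E_i$. The three-term inequality used above gives
$\mathcal E_{i+1}\le3\mathcal E_i+3\Pi_i$. Hence $\E\,\mathcal E_i\le9^iK(y)$, and
\[
\E\sum_{i<h}18^{-i}(\mathcal E_i+\Pi_i)\le3\sum_{i\ge0}2^{-i}K(y)=6K(y).
\]
Conditioning on acceptance at most doubles the expectation of this nonnegative
variable. In an accepted hierarchy, the two sums in \eqref{eq:B} are at most
$\mathcal E_i$ and $\Pi_i$, respectively. Thus the conditional expectation of
$G_0(y)$ is at most $K(y)+12K(y)$.
\end{proof}

\section{Computing with the relatives in linear time}\label{sec:compute}

Following every edge through every step would cost $h|K|$ operations. Instead we
build the hierarchy from the edges that ring, and treat all other edges in one
final pass.

\begin{lemma}\label{lem:setup}
A hierarchy distributed according to the law conditioned on acceptance can be
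generated in $O(|K|+n)$ expected operations. Within the same bound one obtains all
sets $\mathcal B_j$ with their weights, and a data structure that, for
$g\in\mathcal B_j$, draws $e\in\mathcal O(g)$ with probability $w_e/\omega_g$ in
$O(2^j)$ operations.
\end{lemma}

\begin{proof}
We repeat Steps 1--3 independently until the hierarchy is accepted. By
Theorem~\ref{thm:relative} it suffices to bound the expected cost of one attempt.

\emph{Step 1: the maps $T_i,\pi_i,N_i$.} For each $i<h$, generate a Poisson process
of rate $|K|$ on $[0,2^{-i}]$, and give each point to a uniformly random edge of
$E_0$. A point $x$ given to $e$ makes $e$ ring at time $x/w_e$ in step $i$; it is
ignored if $e\notin E_i$. This produces the required law.

We generate the points of all steps in advance. In step $i$ we follow only those
edges that own a point of some step $j\ge i$. The expected number of such points
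is at most $2^{1-i}|K|$. The maps $T_i,\pi_i,N_i$ are found by scanning the rings
of step $i$. To classify the followed edges, group them by their ends, and for
each $v$ mark $N_i(v)$ in a scratch array. Step $i$ thus costs
$O(1+\E|V_i|+2^{-i}|K|)$ in expectation, and the total is $O(|K|+n)$. If
\eqref{eq:accept} fails, the attempt is abandoned.

\emph{Step 2: candidate depths.} Form the forest with nodes $(v,i)$, $v\in V_i$, in
which $(\pi_i(v),i+1)$ is the parent of $(v,i)$. Its leaves are the nodes of level
$0$. Number them in depth-first order, so that each node corresponds to an
interval of leaves. For every edge $e=\{a,b\}\in E_0$ we want the least level
$d^*(e)=i$ at which $a_i$ and $b_i$ are defined and
\begin{equation}\label{eq:meet}
b_i\in N_i(a_i)\cup\{a_i\}\qquad\text{or}\qquad a_i\in N_i(b_i)\cup\{b_i\}.
\end{equation}
We put $d^*(e)=\infty$ if there is none.

Traverse the forest depth first. On entering $(v,i)$, paint the interval of each
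node $(v',i)$, $v'\in N_i(v)\cup\{v\}$, with the label $(i,v,v')$. On leaving, undo
these changes. When the traversal is at the leaf $a$, the label visible at the
leaf $b$ gives the least level at which the first alternative in \eqref{eq:meet}
holds, together with $a_i$ and $b_i$. The second alternative is handled when the
traversal is at $b$.

We store the painting by its breakpoints. All intervals present when an interval
of level $i$ is painted have level at least $i$. Each of them therefore contains
the new interval or is disjoint from it. Consequently painting, undoing and reading
a label take $O(1)$ insertions, deletions and predecessor queries. By
\eqref{eq:accept} there are $O(n)$ paintings, and $O(\log^2(2n))$ breakpoints at
any time. By (D3) this step costs $O(|K|+n)$.

\emph{Step 3: rejections.} Give the forest edge above $(v,i)$ the label
$2^{-i}/T_i(v)$, which is $+\infty$ for a center. By the definition of the
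aggregation step, $e=\{a,b\}$ is never rejected if and only if $d^*(e)<\infty$ and
$w_e$ is at most every label on the two paths from $a$ and $b$ up to level
$d^*(e)$. In that case $d(e)=d^*(e)$. By (D2) all these tests cost $O(|K|+n)$. We
now know all depths and can check the last acceptance condition. We also have
explicit lists $\mathcal O(g)$ for the pairs of the second and third kinds. Their
total length is at most $|K|$, and (D1) applies to them.

\emph{Step 4: pairs of the first kind.} List the $2|K|$ oriented edges $(a,b)$ in
the order of the leaf $a$. For each $j<h$ cut the list into consecutive blocks of
length $2^j$, the last possibly shorter. For such a block $I$, let $S_j(I)$ be the
total weight of its entries of depth greater than $j$. For $j\ge1$, the number
$S_j(I)$ is the sum of $S_{j-1}$ over the at most two blocks that make up $I$,
minus the weight of the entries of $I$ of depth exactly $j$. After grouping the
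entries by depth, all $S_j(I)$ are therefore found in $O(|K|+h)$ operations.

For $g=(v,\pi_j(v))$, the set $\mathcal O(g)$ consists of the entries of depth
greater than $j$ in one interval of the list. Split this interval into whole blocks
of level $j$ and at most two partial blocks. Compute the weights of the partial
blocks by scanning them, and apply (D1) to the pieces. This also gives $\omega_g$.
The intervals of one level are disjoint, so the cost over all levels is
\[
O\Bigl(\sum_{j<h}\bigl(1+2^{-j}|K|+2^j|V_j|\bigr)\Bigr)=O(|K|+n).
\]
To draw an edge, draw a piece and then scan it, in $O(2^j)$ operations.
\end{proof}

The matrices that occur in the multilevel method are sums of matrices $G_i$ taken
from several hierarchies.

\begin{definition}\label{def:composite}
A \emph{composite matrix} is a nonempty finite sum
$A=\sum_\alpha G^\alpha_{i_\alpha}$ which is positive definite on the vertex set
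$V=\{0\}\cup\bigcup_\alpha V^\alpha_{i_\alpha}$. Here each $\alpha$ refers to an
accepted hierarchy, given with the data of Lemma~\ref{lem:setup}, and
$V^\alpha_{i_\alpha}\ne\emptyset$. The \emph{mass} of $A$ is
\[
\mu(A)=\sum_\alpha11\,|V_0^\alpha|\,(2/R)^{i_\alpha}.
\]
\end{definition}

By \eqref{eq:sizes}, each term of the mass is at least
$|V^\alpha_{i_\alpha}|\ge1$. The mass does not depend on the number of edges of the
underlying graphs. With each summand we keep the table that identifies
$V^\alpha_{i_\alpha}$ with a subset of $V$; these tables have total size
$O(\mu(A))$.

\begin{lemma}\label{lem:product}
Let $A$ be a composite matrix and $0<\sigma\le1$. For any vector $u$ one can compute
a random vector $Au-\xi$ with
\[
\E\|\xi\|_{A^{-1}}^2\le\sigma^2\|u\|_A^2
\]
in $O(\sigma^{-2}\mu(A))$ operations.
\end{lemma}

\begin{proof}
Consider one summand $G_i$, from a hierarchy with $|V_0|=n$. The terms $B_j$ in
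\eqref{eq:G} are applied exactly, so only $K_iu$ has to be estimated. For a pair
$g=(v,v')$ write $\chi_g=\one_v-\one_{v'}$. For an edge $(a,b)$ of depth $d\ge i$,
\[
\chi_{(a_i,b_i)}=\sum_{j=i}^{d-1}\chi_{(a_j,a_{j+1})}+\chi_{(a_d,b_d)}
-\sum_{j=i}^{d-1}\chi_{(b_j,b_{j+1})}.
\]
Multiplying by $w_e(u(a_i)-u(b_i))$ and summing over the edges, we obtain
\[
K_iu=\sum_{j\ge i}\sum_{g\in\mathcal B_j}\phi_g\chi_g,\qquad
\phi_g=\sum_{e=(a,b)\in\mathcal O(g)}w_e\,(u(a_i)-u(b_i)).
\]
Let $k=\lceil4\sigma^{-2}\rceil$. For $g\in\mathcal B_j$, draw $k\,36^{j-i}$
independent edges from $\mathcal O(g)$, and replace $\phi_g$ by the average of
$\omega_g(u(a_i)-u(b_i))$ over the sample. The estimate is unbiased, and its error
$\eta_g$ satisfies
\[
\E\,\eta_g^2\le\frac{\omega_g}{k\,36^{j-i}}
\sum_{e=(a,b)\in\mathcal O(g)}w_e\,(u(a_i)-u(b_i))^2 .
\]
Each edge occurs in at most two of the sets $\mathcal O(g)$ of one level. Let
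$\bar\omega_g=18^{i-j}\omega_g$ be the weight of $g$ in \eqref{eq:G}. Then
\begin{equation}\label{eq:variance}
\E\sum_{j\ge i}\sum_{g\in\mathcal B_j}\frac{\eta_g^2}{\bar\omega_g}
\le\frac2k\sum_{j\ge i}2^{i-j}K_i(u)\le\sigma^2G_i(u).
\end{equation}

Now let $g$ range over the pairs of all summands. Up to sign,
$\xi=\sum_g\eta_g\chi_g$, while $A\succeq\sum_g\bar\omega_g\chi_g\chi_g^T$. The
Cauchy--Schwarz inequality gives
$\|\xi\|_{A^{-1}}^2\le\sum_g\eta_g^2/\bar\omega_g$. Summing \eqref{eq:variance}
over the summands proves the error bound.

A draw on level $j$ costs $O(2^j)$, including the $i$ steps needed to find $a_i$
and $b_i$. By \eqref{eq:sizes} and $R\ge144$, the cost for one summand is
\[
O\Bigl(k\sum_{j\ge i}nR^{-j}\,36^{j-i}\,2^j\Bigr)=O\bigl(kn(2/R)^i\bigr).\qedhere
\]
\end{proof}

\section{The construction of coarse spaces}\label{sec:coarse}

The sparse matrices $B_i$ are treated by $C/F$-splitting and approximate ideal
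interpolation. The next lemma reduces the number of vertices by a prescribed
factor. It is allowed to increase the number of edges by a large constant. The
choice of $F$ follows \cite{LPS,KLPSS}, and the description of a Schur complement
by walks is used as in \cite{DGGP}.

\begin{lemma}\label{lem:elimination}
Let $\tau\ge2$, let $K$ be a Laplacian on $V$ with $|V|+|K|\le s$, and let
$0\in\Gamma\subset V$. Let $Y$ be a Laplacian on $\Gamma$ such that $K+Y$ is
positive definite. In $O_\tau(s)$ expected operations, and without access to $Y$,
one can find
\begin{itemize}
\item a set $C$ with $\Gamma\subset C\subset V$ and $|C\setminus\Gamma|\le s/\tau$;
\item a Laplacian $K_c$ on $C$ with $O_\tau(s)$ edges;
\item operators $Z\succeq0$ and $P$, such that $Z$, $P$ and $P^T$ can be applied in
$O_\tau(s)$ operations.
\end{itemize}
The matrix $K_c+Y$ is positive definite, and
\begin{equation}\label{eq:elimination}
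\tfrac12(K+Y)^{-1}\preceq Z+P(K_c+Y)^{-1}P^T\preceq2(K+Y)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
We describe one round, which is performed if $U=V\setminus\Gamma$ has more than
$s/\tau$ elements. It removes at least $|U|/32$ vertices of $U$ and achieves
\eqref{eq:elimination} with factors $1\pm\eta$, for a prescribed $\eta>0$.

\emph{The splitting.} Let $U'$ be the set of vertices of $U$ with at most
$\Delta=4|K|/|U|$ incident edges. Then $|U'|\ge|U|/2$. Select each vertex of $U'$
independently with probability $1/4$. Let $F$ consist of the selected vertices $v$
for which at most half of the weighted degree $d_v$ goes to selected vertices. By
Markov's inequality $\E|F|\ge|U'|/8$, so $|F|\ge|U'|/16$ with probability at least
$1/16$. We repeat the selection until this holds, and put $C=V\setminus F$.

Let $D$ be the diagonal of $K_{FF}$ and $J=I-D^{-1}K_{FF}$. The matrix $J$ is
nonnegative with row sums at most $1/2$, and it is self-adjoint in the inner
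product of $K_{FF}$. Hence its norm in that inner product is at most $1/2$, and
$K_{FF}\preceq\frac32D$. Let $S$ be the Schur complement of $K$ onto $C$, and let
$P_*$ be the $K$-harmonic extension from $C$ to $V$. With $M=K+Y$,
\begin{equation}\label{eq:exact}
M^{-1}=K_{FF}^{-1}+P_*(S+Y)^{-1}P_*^T,\qquad P_*^TMP_*=S+Y,
\end{equation}
where matrices on $F$ are extended by zero. We approximate the three ingredients
of \eqref{eq:exact}, using an integer $k\ge2$. Below, $y$ is a vector on $C$ and
$x=P_*y$, so that $K(x)=S(y)$.

\emph{The smoother.} Put $Z=\sum_{l<k}J^lD^{-1}=(I-J^k)K_{FF}^{-1}$. It lies between
$(1-2^{-k})K_{FF}^{-1}$ and $(1+2^{-k})K_{FF}^{-1}$.

\emph{The interpolation.} Let $P_0y$ equal $y$ on $C$, and at $v\in F$ let it be the
average of $y$ over $C$ with weights $w(v,c)$. Since
$d_v\le2\sum_{c\in C}w(v,c)$, convexity gives
\[
\|P_0y-x\|_M^2\le\frac32\sum_{v\in F}d_v\bigl((P_0y)(v)-x(v)\bigr)^2
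\le3\sum_{v\in F,\,c\in C}w(v,c)\,(y(c)-x(v))^2\le3S(y).
\]
Let $Py$ be the result of $k$ Jacobi sweeps on $F$, starting from $P_0y$. Then
$P-P_*=J^k(P_0-P_*)$, and so
$\|(P-P_*)y\|_M\le\sqrt3\,2^{-k}\|y\|_{S+Y}$.

\emph{The coarse matrix.} Consider a walk whose ends are in $C$ and whose $l\ge0$
interior vertices, counted with repetition, are in $F$. Its weight is the product
of its edge weights divided by the product of $d_v$ over its interior vertices.
Expanding $K_{FF}^{-1}=\sum_lJ^lD^{-1}$ shows that $S$ is the Laplacian in which the
weight between two distinct vertices is the total weight of the walks from one to
the other. Let $K_c$ retain the walks with $l\le k$. They can be enumerated in
$O_k(|K|+|F|(1+\Delta)^{k+1})$ operations.

For a walk with $l$ interior vertices, the squared difference of $y$ between its
ends is at most $l+1$ times the sum of the squared differences of $x$ along its
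steps. Fix one of the $l+1$ positions and an oriented edge $e$. The walks that use
$e$ in this position have total weight at most $2^{2-l}w_e$. Indeed, read outwards
from $e$, the other factors are transition probabilities of the random walk on the
graph, and at least $l-2$ of these transitions lead from $F$ to $F$. Therefore
\[
0\le S(y)-K_c(y)\le\epsilon_kK(x)=\epsilon_kS(y),\qquad
\epsilon_k=\sum_{l>k}(l+1)^22^{2-l}.
\]

By \eqref{eq:exact} and these three estimates,
\[
\bigl\|M^{1/2}\bigl(Z+P(K_c+Y)^{-1}P^T\bigr)M^{1/2}-I\bigr\|\le\eta
\]
once $k$ exceeds a bound that depends only on $\eta$. For such $k$ we have
$\epsilon_k<1$, so $K_c+Y$ is positive definite.

\emph{Repetition.} Apply further rounds to $K_c$, with the same $\Gamma$ and the same
threshold $s/\tau$. At most $t=\lceil32\ln\tau\rceil$ rounds are needed. Choose
$\eta$ with $(1-\eta)^t\ge1/2$ and $(1+\eta)^t\le2$. If a round starts with
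$O_\tau(s)$ edges, then $\Delta=O_\tau(1)$, so it costs $O_\tau(s)$ and ends with
$O_\tau(s)$ edges. Two rounds compose as $Z=Z_1+P_1Z_2P_1^T$ and $P=P_1P_2$, and the
approximation factors multiply. If no round is needed, take $Z=0$, $P=I$ and
$K_c=K$.
\end{proof}

\section{The multilevel method}\label{sec:multilevel}

We fix the absolute constants
\begin{equation}\label{eq:constants}
\gamma=10^{-4},\qquad\delta=\frac\gamma4,\qquad\sigma=\frac{\gamma\delta}8,\qquad
q=\Bigl\lceil\frac2\gamma\ln\frac2\delta\Bigr\rceil,\qquad R=100q .
\end{equation}
The order matters. The number $q$ of coarse corrections is chosen first, and the
coarsening factor $R$ afterwards.

Let $A=\sum_\alpha G^\alpha_{i_\alpha}$ be a composite matrix on $V$, of mass $\mu$.
Put
\[
K=\sum_\alpha B^\alpha_{i_\alpha},\qquad
Y=\sum_\alpha G^\alpha_{i_\alpha+1},\qquad
\Gamma=\{0\}\cup\bigcup_\alpha V^\alpha_{i_\alpha+1},
\]
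omitting from $Y$ the summands with an empty vertex set, which are zero. The matrix
$K$ is explicit, and $Y$ is never assembled. Lemma~\ref{lem:levels} and
\eqref{eq:sizes} give
\begin{equation}\label{eq:split}
\tfrac14A\preceq K+Y\preceq18A,\qquad
|V|+|K|\le16R\mu,\qquad|\Gamma\setminus\{0\}|\le\mu/R .
\end{equation}

\begin{algo}[$\Solve(A,f)$ for a composite matrix $A$]\label{alg:solve}
\leavevmode
\begin{enumerate}
\item Apply Lemma~\ref{lem:elimination} to $K$ and $\Gamma$, with $s=16R\mu$ and
$\tau=16R^2$, to obtain $C$, $K_c$, $Z$ and $P$.
\item Set $u=0$ and repeat the following $q$ times, with fresh randomness.
\begin{enumerate}
\item Compute $r=f-Au+\xi$ by Lemma~\ref{lem:product}.
\item If $C=\{0\}$, put $z_c=0$. Otherwise generate a new accepted hierarchy for
$K_c$ on the vertex set $C$ by Lemma~\ref{lem:setup}. With its matrix $G_0$, put
$A_c=G_0+Y$ and $z_c=\Solve(A_c,P^Tr)$.
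\item Replace $u$ by $u+\frac18(Zr+Pz_c)$.
\end{enumerate}
\item Return $u$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:mass}
If $C\ne\{0\}$, then $A_c$ is a composite matrix on $C$ and
$\mu(A_c)\le\mu/(2q)$.
\end{lemma}

\begin{proof}
We have $\Gamma\subset C$, and $A_c\succeq K_c+Y$ is positive definite. By
\eqref{eq:split} and the choice of $\tau$, we have $|C|-1\le2\mu/R$. Since
$|C|\ge2$, this gives $|C|\le4\mu/R$. The new summand has mass $11|C|$, and the
summands of $Y$ have total mass at most $2\mu/R$. Hence
$\mu(A_c)\le46\mu/R\le\mu/(2q)$.
\end{proof}

\begin{theorem}\label{thm:solve}
For every composite matrix $A$ and every $f$, Algorithm~\ref{alg:solve} uses
$O(\mu(A))$ expected operations, and its output satisfies
\[
\E\|u-A^{-1}f\|_A^2\le\delta^2\|A^{-1}f\|_A^2 .
\]
\end{theorem}

\begin{proof}
Every mass is at least $1$. By Lemma~\ref{lem:mass} the recursion terminates, and we
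may argue by induction on $\lfloor\log_2\mu\rfloor$.

By Lemmas~\ref{lem:setup}, \ref{lem:product} and~\ref{lem:elimination}, the expected
cost outside the recursive calls is at most $c_0\mu$. The constant $c_0$ depends
only on the numbers in \eqref{eq:constants}. By induction, the total expected cost
is at most $c_0\mu+q\cdot2c_0\mu/(2q)=2c_0\mu$.

For the error, condition on the outcome of Step 1, and put
\[
W=\tfrac18\bigl(Z+PA_c^{-1}P^T\bigr),
\]
where the second term is absent if $C=\{0\}$. In each iteration $W$ is independent of
the current iterate. By Theorem~\ref{thm:relative} and \eqref{eq:jensen},
\[
A_c^{-1}\preceq(K_c+Y)^{-1},\qquad\E A_c^{-1}\succeq\tfrac1{13}(K_c+Y)^{-1}.
\]
Combining this with \eqref{eq:elimination} and \eqref{eq:split}, we obtain
\[
0\preceq W\preceq\tfrac14(K+Y)^{-1}\preceq A^{-1},\qquad
\E W\succeq\frac1{8\cdot13\cdot2\cdot18}A^{-1}\succeq2\gamma A^{-1}.
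\]
In particular $PA_c^{-1}P^T\preceq8A^{-1}$, that is,
$\|A^{1/2}PA_c^{-1/2}\|^2\le8$. The correction $z=\frac18(Zr+Pz_c)$ satisfies
$z-Wr=\frac18P(z_c-A_c^{-1}P^Tr)$. Given $A_c$ and $r$, the induction hypothesis
yields
\[
\E\|z-Wr\|_A^2\le\frac{\delta^2}8\|P^Tr\|_{A_c^{-1}}^2\le\delta^2\|r\|_{A^{-1}}^2 .
\]
Thus Lemma~\ref{lem:step} applies with $\beta=2\gamma$. Since
$\delta+2\sigma\le\gamma/2$, each iteration satisfies
\[
\operatorname{err}(u^+)\le(1-\gamma/2)\operatorname{err}(u)+2\sigma\|u^*\|_A .
\]
After $q$ iterations the relative error is at most
$(1-\gamma/2)^q+4\sigma/\gamma\le\delta/2+\delta/2$.
\end{proof}

\section{Diagonally dominant matrices and jump coefficient problems}
\label{sec:applications}

We can now prove the result announced in the introduction.

\begin{theorem}\label{thm:main}
Let $A$ be a symmetric matrix with $m$ nonzero entries and no zero rows, such that
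$a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. Let $f=Au^*$ and
$0<\varepsilon\le1/2$. In the model of \S\ref{sec:model}, a randomized algorithm
computes from $A$ and $f$ a vector $u$ with
\[
\E\|u-u^*\|_A^2\le\varepsilon^2\|u^*\|_A^2
\]
in $O(m\log(1/\varepsilon))$ expected operations. The implied constant is absolute.
\end{theorem}

\begin{proof}
Suppose first that $A$ is a positive definite Laplacian. Start from $u=0$ and repeat
the following cycle: generate a new accepted hierarchy for $A$, compute $r=f-Au$
exactly, and add $z=\Solve(G_0,r)$ to $u$. The matrix $G_0$ is composite, of mass
$O(n)$. By Lemma~\ref{lem:setup} and Theorem~\ref{thm:solve}, a cycle costs $O(m)$ in
expectation.

By Theorem~\ref{thm:relative} and \eqref{eq:jensen}, $W=G_0^{-1}$ satisfies
\eqref{eq:W} with $\beta=1/13$. Since $A\preceq G_0$, given $G_0$ and $r$ we have
\[
\E\|z-Wr\|_A^2\le\E\|z-Wr\|_{G_0}^2\le\delta^2\|r\|_{G_0^{-1}}^2
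\le\delta^2\|r\|_{A^{-1}}^2 .
\]
By Lemma~\ref{lem:step} with an exact residual, each cycle multiplies
$\operatorname{err}(u)$ by at most $1-1/26+\delta<0.97$. Hence
$O(\log(1/\varepsilon))$ cycles suffice.

Next let $A$ have nonpositive off-diagonal entries. Join $i$ and $j$ with weight
$-a_{ij}$, and join $i$ to the ground with weight equal to the $i$th row sum,
omitting edges of weight zero. In each connected component that does not contain
the ground, identify one vertex with the ground. On such a component $f$ sums to
zero and $u^*$ matters only up to a constant, so this changes neither the problem
nor the energy norm. The result is a positive definite Laplacian.

In the general case we use the reduction of Gremban \cite{Gremban}. Write
$A=A_1+A_2$, where $A_2$ contains the positive off-diagonal entries. The matrix
\[
\widehat A=\begin{pmatrix}A_1&-A_2\\-A_2&A_1\end{pmatrix}
\]
is of the previous type, and $\widehat A(u^*,-u^*)=(f,-f)$. From an approximate
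solution $(u_1,u_2)$ we return $(u_1-u_2)/2$. Vectors of the forms $(x,-x)$ and
$(y,y)$ are $\widehat A$-orthogonal, and $\|(x,-x)\|_{\widehat A}^2=2\|x\|_A^2$.
Thus the relative error does not increase.
\end{proof}

\begin{remark}
By Markov's inequality, the bound $\|u-u^*\|_A\le\varepsilon\|u^*\|_A$ is achieved
with probability at least $1-\zeta$ in $O(m\log(1/(\varepsilon\zeta)))$ expected
operations.
\end{remark}

The theorem carries over to every matrix for which a spectrally equivalent
diagonally dominant relative is available.

\begin{corollary}\label{cor:relative}
Fix $0<c_1\le c_2$. Let $A$ be symmetric, let $f=Au^*$, and suppose that we are given a
matrix $A_M$ as in Theorem~\ref{thm:main} with $c_1A_M\preceq A\preceq c_2A_M$. If the
two matrices have at most $m$ nonzero entries, then \eqref{eq:goal} is achieved in
$O(m\log(1/\varepsilon))$ expected operations, with a constant that depends only on
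$c_2/c_1$.
\end{corollary}

\begin{proof}
The two matrices have the same kernel, and we work modulo it. Use
Lemma~\ref{lem:step} with $W=c_2^{-1}A_M^{-1}$, $\beta=c_1/c_2$ and exact residuals.
Compute $A_M^{-1}r$ by Theorem~\ref{thm:main} with relative accuracy $\beta/4$, and
let $z$ be the result divided by $c_2$. Then
\[
\E\|z-Wr\|_A^2\le c_2^{-1}(\beta/4)^2\|r\|_{A_M^{-1}}^2
\le(\beta/4)^2\|r\|_{A^{-1}}^2 .
\]
Each step therefore multiplies the error by at most $1-\beta/4$.
\end{proof}

Finally we return to the problem studied in \cite{XZZ},
\begin{equation}\label{eq:pde}
-\nabla\cdot(\alpha\nabla u)=f\quad\text{in }\Omega\subset\mathbb R^d,\qquad d\le3,
\end{equation}
with homogeneous Dirichlet, Neumann or mixed boundary conditions. We discretize it by
continuous linear elements on a shape regular simplicial mesh with $N$ vertices. The
coefficient $\alpha$ is scalar, positive and constant on each element.

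\begin{corollary}\label{cor:fem}
Any consistent finite element system for \eqref{eq:pde} can be solved to the accuracy
\eqref{eq:goal} in $O(N\log(1/\varepsilon))$ expected operations, setup included. The
constant depends only on the shape regularity constant. It is independent of the
domain, of the grading of the mesh, and of the size and arrangement of the jumps of
$\alpha$.
\end{corollary}

\begin{proof}
Let $A$ be the stiffness matrix before boundary conditions are imposed. Let $A_+$ be
the Laplacian obtained by moving its positive off-diagonal entries to the diagonal.
By \cite[Theorem~5.1]{XZZ}, $A\preceq A_+\preceq cA$, where $c$ depends only on the
shape regularity constant. Deleting the rows and columns of the Dirichlet nodes
preserves these inequalities and the diagonal dominance of $A_+$. Both matrices have
$O(N)$ nonzero entries, and Corollary~\ref{cor:relative} applies.
\end{proof}

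\begin{thebibliography}{99}

\bibitem{BMR} A.~Brandt, S.~McCormick and J.~Ruge.
Algebraic multigrid (AMG) for sparse matrix equations.
In \emph{Sparsity and its Applications}, Cambridge University Press, 1985.

\bibitem{RS} J.~W. Ruge and K.~St\"uben.
Algebraic multigrid. In \emph{Multigrid Methods}, SIAM, 1987.

\bibitem{XZ} J.~Xu and L.~Zikatanov.
Algebraic multigrid methods. \emph{Acta Numerica}, 26, 2017.

\bibitem{XZZ} J.~Xu, H.~Zhang and L.~Zikatanov.
A unified approach to the design and analysis of AMG. arXiv:1705.07806, 2017.

\bibitem{BHV} E.~Boman, B.~Hendrickson and S.~Vavasis.
Solving elliptic finite element systems in near-linear time with support
preconditioners. \emph{SIAM J. Numer. Anal.}, 46, 2008.

\bibitem{VBM} P.~Van\v{e}k, M.~Brezina and J.~Mandel.
Convergence of algebraic multigrid based on smoothed aggregation.
\emph{Numer. Math.}, 88, 2001.

\bibitem{NN} A.~Napov and Y.~Notay.
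An algebraic multigrid method with guaranteed convergence rate.
\emph{SIAM J. Sci. Comput.}, 34, 2012.

\bibitem{LB} O.~E. Livne and A.~Brandt.
Lean algebraic multigrid (LAMG): fast graph Laplacian linear solver.
\emph{SIAM J. Sci. Comput.}, 34, 2012.

\bibitem{Livne} O.~E. Livne.
LAMG+: a robust lean algebraic multigrid solver for graph Laplacians.
arXiv:2606.24791, 2026.

\bibitem{Simons} N.~Amsel et al.
Linear systems and eigenvalue problems: open questions from a Simons workshop.
arXiv:2602.05394, 2026.

\bibitem{ST} D.~A. Spielman and S.-H. Teng.
Nearly linear time algorithms for preconditioning and solving symmetric, diagonally
dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.

\bibitem{KMP} I.~Koutis, G.~L. Miller and R.~Peng.
A nearly-$m\log n$ time solver for SDD linear systems. In \emph{Proc. FOCS}, 2011.

\bibitem{CKM} M.~B. Cohen, R.~Kyng, G.~L. Miller, J.~W. Pachocki, R.~Peng, A.~B. Rao
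and S.~C. Xu.
Solving SDD linear systems in nearly $m\log^{1/2}n$ time. In \emph{Proc. STOC}, 2014.

\bibitem{JS} A.~Jambulapati and A.~Sidford.
Ultrasparse ultrasparsifiers and faster Laplacian system solvers.
In \emph{Proc. SODA}, 2021.

\bibitem{KM} I.~Koutis and G.~L. Miller.
A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians.
In \emph{Proc. SODA}, 2007.

\bibitem{LPS} Y.~T. Lee, R.~Peng and D.~A. Spielman.
Sparsified Cholesky solvers for SDD linear systems. arXiv:1506.08204, 2015.

\bibitem{KLPSS} R.~Kyng, Y.~T. Lee, R.~Peng, S.~Sachdeva and D.~A. Spielman.
Sparsified Cholesky and multigrid solvers for connection Laplacians.
In \emph{Proc. STOC}, 2016.

\bibitem{BS} S.~Baswana and S.~Sen.
A simple and linear time randomized algorithm for computing sparse spanners in
weighted graphs. \emph{Random Structures Algorithms}, 30, 2007.

\bibitem{MPX} G.~L. Miller, R.~Peng and S.~C. Xu.
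Parallel graph decompositions using random shifts. In \emph{Proc. SPAA}, 2013.

\bibitem{KKT} D.~R. Karger, P.~N. Klein and R.~E. Tarjan.
A randomized linear-time algorithm to find minimum spanning trees.
\emph{J. ACM}, 42, 1995.

\bibitem{Vose} M.~D. Vose.
A linear algorithm for generating random numbers with a given distribution.
\emph{IEEE Trans. Software Eng.}, 17, 1991.

\bibitem{King} V.~King.
A simpler minimum spanning tree verification algorithm.
\emph{Algorithmica}, 18, 1997.

\bibitem{Hagerup} T.~Hagerup.
An even simpler linear-time algorithm for verifying minimum spanning trees.
In \emph{Proc. WG}, 2009.

\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup.
Dynamic integer sets with optimal rank, select, and predecessor search.
In \emph{Proc. FOCS}, 2014.

\bibitem{DGGP} D.~Durfee, Y.~Gao, G.~Goranci and R.~Peng.
Fully dynamic spectral vertex sparsifiers and applications.
In \emph{Proc. STOC}, 2019.

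\bibitem{Gremban} K.~D. Gremban.
\emph{Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear
Systems}. PhD thesis, Carnegie Mellon University, 1996.

\end{thebibliography}

\end{document}
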